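\documentclass[journal, twocolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{An Elementary Proof of Convergence for an Unforced Duhem-Type Hysteretic Oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oscillator with a hysteretic element can have a continuum of equilibrium points, so a solution that approaches this continuum need not, a priori, have a limit. Milehins and Marghitu proved that the limit exists for a class of unforced 1-DOF Duhem-type oscillators with strictly increasing restoring forces and dissipative sign conditions. This article gives a short, self-contained proof of their theorem that uses only elementary calculus. The key observation is that the energy takes the same value at all limit points of a solution, but is strictly monotone along each half of the curve of equilibria. Continuity suffices in place of local Lipschitz continuity, and the restoring forces need not be surjective. A variant of the argument covers the Bouc-Wen oscillator of class I with exponent at least one, stiffness ratio in $(0,1)$, and nonnegative viscous damping, including the boundary case that the theorem leaves out.
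\end{abstract}

\section{Introduction}\label{sec:introduction}

A Duhem model represents hysteresis by an internal variable that obeys a differential equation driven by the rate of the input. The Dahl model of friction and the Bouc-Wen model of plasticity are familiar examples, and Ref. \cite{ikhouane_survey} surveys the subject. Attaching an element of this kind to a unit mass leads to the oscillator studied by Milehins and Marghitu \cite{mm}:\footnote{The notation is collected in Appendix \ref{sec:NCF}.}
\begin{equation}\label{eq:main}
\begin{cases}
\dot{x} = v\\
\dot{z} = v + f_1(z) g_1(v) + f_2(z) g_2(v) \\
\dot{v} = - h_1(x) - h_2(z) - c(x, z, v)
\end{cases}
\end{equation}
The state consists of the displacement $x$, the hysteretic variable $z$, and the velocity $v$. The functions $f_1, f_2, g_1, g_2, h_1, h_2 : \mathbb{R} \longrightarrow \mathbb{R}$ are continuous and vanish at $0$, the functions $h_1$ and $h_2$ are strictly increasing, $c : \mathbb{R}^3 \longrightarrow \mathbb{R}$ is continuous, and
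\begin{gather}
\forall z \in \mathbb{R} \setminus \{0\}. \; z f_1(z) < 0 < z f_2(z) \label{eq:f}\\
\forall v \in \mathbb{R}_{>0}. \; g_2(v) = 0 < g_1(v) \label{eq:gp}\\
\forall v \in \mathbb{R}_{<0}. \; g_2(v) < 0 = g_1(v) \label{eq:gm}\\
\forall x, z, v \in \mathbb{R}. \; c(x, z, 0) = 0 \leq v c(x, z, v) \label{eq:c}
\end{gather}
These conditions will be called the standing assumptions.

The main result of Ref. \cite{mm} (Theorem IV.14 there) states that each solution of Eq. \eqref{eq:main} converges to an equilibrium point whose energy does not exceed the initial energy. It requires, beyond the standing assumptions, that all seven functions be locally Lipschitz and that $h_1$ and $h_2$ be homeomorphisms of $\mathbb{R}$. Its proof first uses invariance of limit sets to show that a solution approaches the set of equilibria. Eight further lemmas (IV.6 to IV.13) then lead to a single limit. They involve Danskin's theorem for the distance to the curve of equilibria, Lyapunov stability of the origin, a case analysis over four half-planes and four quadrants, and a second Lyapunov-like function. No other proof appears to be available.

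The present article proves the same conclusion under the standing assumptions alone. Three applications of one calculus lemma show that all limit points of a solution are equilibria. The eight lemmas are then replaced by one observation: all limit points have the same energy, whereas two distinct equilibria on the same side of the origin do not. The tools are the Mean Value Theorem, the Intermediate Value Theorem, and the Bolzano-Weierstrass Theorem. No result of Ref. \cite{mm} is assumed, and neither uniqueness of solutions nor an invariance principle is used.

Several ingredients are not new. The energy function, its dissipation identity, and the conclusions of Propositions \ref{thm:bounded} and \ref{thm:equilibria} in the Lipschitz setting are from Ref. \cite{mm}. Lemma \ref{thm:derivative} is a form of Barb\u{a}lat's lemma \cite{barbalat, farkas}. Differentiating an auxiliary function on the set where the dissipation vanishes is an idea of Matrosov \cite{matrosov} (see also Ref. \cite{teel}). The last step adapts the classical principle that a finite connected limit set is a point (e.g., see Section 4.2 in Ref. \cite{haraux}). What is contributed here is the observation that the energy alone makes this principle applicable to Eq. \eqref{eq:main}, and the short proof that results. General methods for systems with nonisolated equilibria can be found in Refs. \cite{bhat, arsie}, and convergence to a set for other systems with Duhem hysteresis is established in Ref. \cite{ouyang}.

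The material is arranged in the following way:
\begin{compactitem}
\item Section \ref{sec:boundedness} introduces the energy and bounds the solutions.
\item Section \ref{sec:convergence} proves the convergence theorem.
\item Section \ref{sec:BW}, which is not needed for that theorem, treats the Bouc-Wen oscillator of class I.
\item Section \ref{sec:conclusions} contains closing comments.
\item Appendix \ref{sec:NCF} fixes the notation and records a basic fact about limit points.
\end{compactitem}

\section{Energy and Boundedness}\label{sec:boundedness}

Define $r(z, v) \triangleq f_1(z) g_1(v) + f_2(z) g_2(v)$, so that $\dot{z} = v + r(z, v)$. Since $f_i(0) = g_i(0) = 0$, Eqs. \eqref{eq:f}--\eqref{eq:gm} give
\begin{equation}\label{eq:r}
\begin{cases}
r(z, v) = 0 & \text{if } zv = 0\\
z r(z, v) < 0 & \text{if } zv \neq 0
\end{cases}
\end{equation}
Both $r$ and $c$ vanish when $v = 0$, so the equilibrium points of Eq. \eqref{eq:main} form the set
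\begin{equation}
\mathcal{E} \triangleq \{ (x, z, 0) \in \mathbb{R}^3 : h_1(x) + h_2(z) = 0 \}
\end{equation}
Following Ref. \cite{mm}, define the energy
\begin{equation}\label{eq:V}
\mathcal{V}(x, z, v) \triangleq \int_0^x h_1(s) ds + \int_0^z h_2(s) ds + \frac{1}{2} v^2
\end{equation}
Since $h_i(s)$ has the sign of $s$, each integral is nonnegative and increases strictly as its upper limit moves away from $0$ in either direction. The function $\mathcal{V}$ is continuously differentiable, and
\begin{equation}\label{eq:dV}
\dot{\mathcal{V}}(x, z, v) = h_2(z) r(z, v) - v c(x, z, v)
\end{equation}
By Eqs. \eqref{eq:c} and \eqref{eq:r},
\begin{equation}\label{eq:sign}
\dot{\mathcal{V}} \leq 0 \text{ everywhere}, \qquad \dot{\mathcal{V}} < 0 \text{ wherever } zv \neq 0
\end{equation}

\begin{proposition}\label{thm:bounded}
Under the standing assumptions, every solution $X$ of Eq. \eqref{eq:main} is bounded, and $\mathcal{V}(X(t))$ is nonincreasing and has a finite limit as $t \rightarrow +\infty$.
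\end{proposition}
\begin{proof}
By Eq. \eqref{eq:sign}, $\mathcal{V}(X(t))$ is nonincreasing. Being nonnegative, it converges. Moreover, each of the three terms in Eq. \eqref{eq:V} is at most $\mathcal{V}(X(0))$ along $X$. Since $|h_i(s)| \geq \min(h_i(1), -h_i(-1)) > 0$ for $|s| \geq 1$, this bounds $x$, $z$, and $v$.
\end{proof}

\begin{remark}
Solutions are taken to be defined on $\mathbb{R}_{\geq 0}$, as in the theorem of Ref. \cite{mm}. Nothing is lost by this convention. The same bound holds on any interval $[0, T)$ of existence, so every local solution can be continued to $\mathbb{R}_{\geq 0}$ (e.g., see Chapter II in Ref. \cite{hartman}).
\end{remark}

\section{Convergence}\label{sec:convergence}

Given a bounded solution $X$, denote by $\Omega$ the set of its limit points as $t \rightarrow +\infty$. This set is nonempty, and a continuous function converges along $X$ if and only if it is constant on $\Omega$ (Lemma \ref{thm:limit}). The next lemma allows an identity that holds on $\Omega$ to be differentiated.

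\begin{lemma}\label{thm:derivative}
Suppose that $F : \mathbb{R}^3 \longrightarrow \mathbb{R}^3$ is continuous and $X$ is a bounded solution of $\dot{X} = F(X)$. If a continuously differentiable function $\Phi : \mathbb{R}^3 \longrightarrow \mathbb{R}$ is constant on $\Omega$, then $\dot{\Phi} = 0$ on $\Omega$.
\end{lemma}
\begin{proof}
Since $X$ is bounded, $\lVert \dot{X} \rVert = \lVert F(X) \rVert$ is bounded by some $M$. Fix $P \in \Omega$ and $\delta > 0$, and obtain $t_j \rightarrow +\infty$ with $X(t_j) \rightarrow P$. By the Mean Value Theorem, obtain $s_j \in (t_j, t_j + \delta)$ such that
\[
\dot{\Phi}(X(s_j)) = \frac{\Phi(X(t_j + \delta)) - \Phi(X(t_j))}{\delta}
\]
The right-hand side tends to $0$, because $\Phi(X(t))$ converges. Thus, a subsequential limit of $X(s_j)$ is a zero of $\dot{\Phi}$ within the distance $M \delta$ of $P$. Since $\delta$ is arbitrary and $\dot{\Phi}$ is continuous, $\dot{\Phi}(P) = 0$.
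\end{proof}

\begin{proposition}\label{thm:equilibria}
Under the standing assumptions, for every solution of Eq. \eqref{eq:main}, $\mathcal{V}$ is constant on $\Omega$ and $\Omega \subseteq \mathcal{E}$.
\end{proposition}
\begin{proof}
By Proposition \ref{thm:bounded}, the solution is bounded and $\mathcal{V}$ is constant on $\Omega$. Apply Lemma \ref{thm:derivative} to $\mathcal{V}$, $zv$, and $v$ in turn.

First, $\dot{\mathcal{V}} = 0$ on $\Omega$. Thus, $zv = 0$ on $\Omega$ by Eq. \eqref{eq:sign}.

Second, since $zv$ is constant on $\Omega$,
\[
v (v + r(z, v)) - z (h_1(x) + h_2(z) + c(x, z, v)) = 0
\]
on $\Omega$. A point of $\Omega$ with $v \neq 0$ would have $z = 0$, and this identity would read $v^2 = 0$ there. Thus, $v = 0$ on $\Omega$.

Third, since $v$ is constant on $\Omega$ and $c(x, z, 0) = 0$, it follows that $h_1(x) + h_2(z) = 0$ on $\Omega$.
\end{proof}

\begin{theorem}\label{thm:main}
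Under the standing assumptions, every solution $X = (x, z, v) : \mathbb{R}_{\geq 0} \longrightarrow \mathbb{R}^3$ of Eq. \eqref{eq:main} converges, as $t \rightarrow +\infty$, to a point $X^{*} \in \mathcal{E}$ with $\mathcal{V}(X^{*}) \leq \mathcal{V}(X(0))$.
\end{theorem}
\begin{proof}
Suppose that the bounded function $x$ has no limit. Strictly between $\liminf x(t)$ and $\limsup x(t)$, choose $x_1$ and $x_2$ such that either $0 < x_1 < x_2$ or $x_2 < x_1 < 0$. By the Intermediate Value Theorem, $x$ takes each of these values at arbitrarily large times. Since $X$ is bounded and $\Omega \subseteq \mathcal{E}$, obtain points
\[
P_i = (x_i, z_i, 0) \in \Omega, \qquad h_2(z_i) = -h_1(x_i), \qquad i \in \{1, 2\}
\]
As $h_1$ and $h_2$ are strictly increasing and vanish at $0$, $z_2 < z_1 < 0$ in the first case and $0 < z_1 < z_2$ in the second. Therefore, both integrals in Eq. \eqref{eq:V} are strictly larger at $P_2$ than at $P_1$. This is impossible, because $\mathcal{V}$ is constant on $\Omega$.

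Thus, $x(t)$ tends to some $x^{*}$. Every point of $\Omega$ then has the form $(x^{*}, z^{*}, 0)$ with $h_2(z^{*}) = -h_1(x^{*})$. Since $h_2$ is injective, $\Omega$ consists of a single point $X^{*} \in \mathcal{E}$, and so $X(t) \rightarrow X^{*}$. Lastly, $\mathcal{V}(X^{*}) \leq \mathcal{V}(X(0))$ by Proposition \ref{thm:bounded}.
\end{proof}

\section{The Bouc-Wen Oscillator}\label{sec:BW}

The free motion of a mass restrained by a Bouc-Wen element and a linear damper is governed by \cite{imr, mm}
\begin{equation}\label{eq:BW}
\begin{cases}
\dot{x} = v \\
\dot{z} = D^{-1} \left( A v - \beta |z|^{n - 1} z |v| - \gamma |z|^n v \right) \\
m \dot{v} = -\alpha k x - (1 - \alpha) D k z - b v
\end{cases}
\end{equation}
Class I consists of the models with $A > 0$ and $-\beta < \gamma \leq \beta$. For this class, Ikhouane, Ma\~{n}osa, and Rodellar proved convergence when $b$ is not smaller than a certain threshold (Ref. \cite{imr}, as summarized in Ref. \cite{mm}). Ref. \cite{mm} allows every $b \geq 0$, for $n > 1$ and $\gamma \neq \beta$.

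If $\gamma = \beta$, then the element dissipates no energy during unloading, and Theorem \ref{thm:main} does not apply. Nevertheless, Lemma \ref{thm:derivative} and one additional monotone quantity cover the entire class.

\begin{proposition}\label{thm:BW}
Suppose that $A, D, k, m \in \mathbb{R}_{>0}$, $\alpha \in (0, 1)$, $n \geq 1$, $b \geq 0$, and $-\beta < \gamma \leq \beta$. Then, every solution of Eq. \eqref{eq:BW} converges to a point $(x_{\infty}, z_{\infty}, 0)$ with $\alpha x_{\infty} + (1 - \alpha) D z_{\infty} = 0$.
\end{proposition}
\begin{proof}
Take $Dz/A$ as the new hysteretic variable, and denote it again by $z$. With $k_1 \triangleq \alpha k/m$, $k_2 \triangleq (1 - \alpha) A k/m$, and $\kappa \triangleq A^{n-1} D^{-n}$, the system becomes
\[
\dot{x} = v, \qquad \dot{z} = v + r, \qquad \dot{v} = -k_1 x - k_2 z - \frac{b}{m} v
\]
where now $r \triangleq -\kappa (\beta |z|^{n-1} z |v| + \gamma |z|^n v)$. Define $\mu \triangleq \kappa (\beta + \gamma) > 0$. Since $\gamma \leq \beta$,
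\[
z r = -\kappa |z|^n (\beta |zv| + \gamma zv) \leq -\mu |z|^n \max(zv, 0)
\]
Therefore, the nonnegative functions
\[
\mathcal{V} \triangleq \frac{k_1 x^2 + k_2 z^2 + v^2}{2}, \qquad \mathcal{U} \triangleq \mathcal{V} + \frac{k_2 \mu}{n + 2} |z|^{n+2}
\]
satisfy $\dot{\mathcal{V}} \leq k_2 z r \leq 0$ and
\[
\dot{\mathcal{U}} \leq k_2 (z r + \mu |z|^n zv) + k_2 \mu |z|^n z r \leq 0
\]
Thus, the solution is bounded, and both $\mathcal{V}$ and $\mathcal{U}$ converge along it. Hence, $|z(t)|$ converges. So does $z(t)$, because it eventually keeps one sign if the limit of $|z(t)|$ is positive.

Apply Lemma \ref{thm:derivative} to $\mathcal{V}$, $z$, and $v$ in turn. The first application gives $zr = 0$ on $\Omega$, and hence $r = 0$ on $\Omega$, since $r$ vanishes when $z = 0$. The second gives $v = 0$ on $\Omega$. The third gives $k_1 x + k_2 z = 0$ on $\Omega$. Since $z$ is constant on $\Omega$ and $k_1 > 0$, $\Omega$ is a single point. In the original variables, $k_1 x + k_2 z = 0$ is the stated relation.
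\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

The convergence theorem of Ref. \cite{mm} follows from the energy balance and elementary calculus: the dissipation confines the limit points to the curve of equilibria, and the limiting energy prevents them from spreading along it. Only the standing assumptions are needed. In particular, saturating restoring forces such as $h_2(z) = \tanh z$ are admissible.

Unlike the proofs in Ref. \cite{mm}, the proofs given here have not been checked in a proof assistant, and formalizing them would be a natural next step. An extension to several hysteretic variables would require an additional idea, because a level set of the energy can then contain a continuum of equilibria.

\appendices

\section{Notation, Conventions, Foundations}\label{sec:NCF}

\begin{definition}
Suppose that $F : \mathbb{R}^3 \longrightarrow \mathbb{R}^3$ is continuous. A solution of $\dot{X} = F(X)$ is a differentiable function $X : \mathbb{R}_{\geq 0} \longrightarrow \mathbb{R}^3$ that satisfies the equation at all times. For a continuously differentiable $\Phi : \mathbb{R}^3 \longrightarrow \mathbb{R}$, $\dot{\Phi}$ denotes the continuous function $\nabla \Phi \cdot F$ on $\mathbb{R}^3$, so that $\dot{\Phi}(X(t))$ is the derivative of $\Phi(X(t))$. The symbols $x$, $z$, $v$ stand both for the coordinate functions on $\mathbb{R}^3$ and for the components of $X$. The norm $\lVert \cdot \rVert$ is Euclidean.
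\end{definition}

\begin{definition}
A point $P \in \mathbb{R}^3$ is a limit point of $X : \mathbb{R}_{\geq 0} \longrightarrow \mathbb{R}^3$ if $X(t_j) \rightarrow P$ for some sequence $t_j \rightarrow +\infty$. The set of all such points is denoted by $\Omega$.
\end{definition}

\begin{lemma}\label{thm:limit}
Suppose that $X : \mathbb{R}_{\geq 0} \longrightarrow \mathbb{R}^3$ is bounded, $\Phi : \mathbb{R}^3 \longrightarrow \mathbb{R}$ is continuous, and $\ell \in \mathbb{R}$. Then, $\Omega \neq \emptyset$, and $\Phi(X(t)) \rightarrow \ell$ if and only if $\Phi = \ell$ on $\Omega$. In particular, if $\Omega = \{ P \}$, then $X(t) \rightarrow P$.
\end{lemma}
\begin{proof}
By the Bolzano-Weierstrass Theorem, every sequence $X(t_j)$ with $t_j \rightarrow +\infty$ has a subsequence that converges to a point of $\Omega$. Thus, $\Omega \neq \emptyset$. If $\Phi(X(t)) \rightarrow \ell$, then $\Phi = \ell$ on $\Omega$ by continuity. Otherwise, $|\Phi(X(t_j)) - \ell| \geq \varepsilon$ for some $\varepsilon > 0$ and $t_j \rightarrow +\infty$, and a subsequence yields a point of $\Omega$ at which $\Phi \neq \ell$. For the last claim, take $\Phi$ to be each coordinate function.
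\end{proof}

\end{document}
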